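\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ep}{\mathcal{E}_p}
\newcommand{\db}{\bar\partial}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On UMVUEs in Curved Exponential Families\\ with Transcendental Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kagan and Palamodov described the UMVUEs in exponential families with polynomial constraints on the canonical parameter. This paper deals with transcendental constraints. Suppose that the parameter set is connected and analytic, and that the carrier density has all exponential moments and exceeds $c\exp(-A|x|^q)$ on $\R^d$ for some $q>1$. Suppose also that each dependent coordinate of the parameter is tied to the free ones by an entire equation of order less than $q/(q-1)$. We prove that a nonconstant UMVUE exists if and only if the complex hull of the parameter set has a nonzero period. The sample size is arbitrary, and only finite variance is required of the estimators.

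Under the same assumptions we find all bounded UMVUEs, and all UMVUEs when the population is normal with known covariance. In the normal case the bound on the order is sharp. Two consequences concern ancillarity. A UMVUE with all moments finite need not be independent of an ancillary statistic. There is also a variant of Fisher's Nile problem in which, for every sample size, the minimal sufficient statistic is not boundedly complete and yet has no nontrivial ancillary function.
\end{abstract}

\tableofcontents

\section{Introduction}

In Fisher's Nile problem one observes pairs of independent exponential variables whose rates lie on a hyperbola. It is a classical example of a curved exponential family: the sufficient statistic $T\in\R^d$ has a density
\begin{equation}
\label{eq:model}
h(x)\,e^{\theta\cdot x-\psi(\theta)},\qquad \theta\in\Theta\subset\R^d,
\end{equation}
where $\Theta$ has dimension less than $d$. If $T$ is incomplete, the Lehmann--Scheff\'e theorem does not apply, and one has to ask whether any nonconstant statistic is a uniformly minimum variance unbiased estimator (UMVUE) of its mean.

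When $\Theta$ is given by polynomial equations, the answer is due to Kagan and Palamodov \cite{KP} (see also their supplement to Linnik \cite{Linnik}), who built on an idea of Wijsman \cite{Wijsman}. The UMVUEs are the functions of the projection of $T$ on the directions along which the parameter variety is a cylinder. Unni \cite{Unni} simplified the proof, and polynomial estimators were recently revisited by Boguslavskaya \cite{Bog}. Analytic constraints are considered in \cite{Linnik} and \cite{Unni}, but we know of no criterion for the existence of UMVUEs under such constraints.

Kagan and Malinovsky \cite{KM} proposed a method that needs an ancillary statistic in place of a polynomial constraint. Following Rao \cite{Rao}, they showed that a UMVUE $g$ is independent of every ancillary, provided that $g$ has all moments and the polynomials in $g$ are dense among its square integrable functions. This rules out many candidates, but it says nothing about the remaining ones or about families without ancillaries. They also raised two general problems: to describe the UMVUEs, and to describe the ancillary functions of an incomplete sufficient statistic. For abstract results on the first problem see Bahadur \cite{Bahadur}, Kagan and Malinovsky \cite{KM2} and Pinelis \cite{Pinelis}.

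We show that for transcendental constraints the answer has a different form. Let $Z\subset\C^d$ be the smallest complex analytic set containing $\Theta$, and call $\zeta\in\C^d$ a \emph{period} if $Z+\zeta=Z$. Theorem \ref{th:main} says that a nonconstant UMVUE exists if and only if there is a nonzero period. It assumes that $\Theta$ is connected and analytic, that $h$ satisfies tail conditions on all of $\R^d$, and that each dependent coordinate is tied to the free ones by an entire equation of restricted growth (Conditions A and B below). Theorem \ref{th:normal} adds that in the normal case the UMVUEs form the closed span of the statistics $e^{\zeta\cdot T}$, where $\zeta$ runs over the periods.

An algebraic variety with a period contains the whole line in that direction through each of its points. This is why only cylinders appear in the polynomial theory. A transcendental variety may have isolated periods. For instance, let $(X_i,Y_i)$, $i=1,\ldots,n$, be a sample from a bivariate normal population with identity covariance.
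\begin{itemize}
\item If the mean is $(t,te^t)$, the only UMVUEs are constants.
\item If the mean is $(t,e^t)$, the UMVUEs are the functions of the fractional part of $\sum X_i$.
\item If the mean is $(t,\sin t)$, the UMVUEs are the mean square limits of linear combinations of $\exp(2\pi j\sum X_i)$, $j\in\Z$. Among them only the constants are bounded.
\end{itemize}
Periodic UMVUEs appeared earlier, for location families, in Bondesson \cite{Bondesson}.

It is easy to see that a period produces a UMVUE. For the converse, note that a UMVUE solves a system of convolution equations whose exponential solutions are given by the periods. In several variables such a system can have nonzero solutions and no exponential ones (Gurevich \cite{Gurevich}), so the special form of our system must be used. Its symbols are translates of the constraints along their own zero sets. We prove that the set where all these translates are small has only small connected components. An $L^2$ localization argument, of the kind used by Kelleher and Taylor \cite{KT} and Berenstein and Taylor \cite{BT}, then completes the proof.

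Section \ref{se:nile} treats carriers supported on a convex set, as in the Nile problem. There we obtain a necessary condition for a narrower class of constraints, and an incomplete family in which $T$ has no nontrivial ancillary function. Section \ref{se:ex} contains examples. One of them shows that the density assumption of \cite{KM} cannot be removed.

\section{Zero-Mean Statistics, Periods and UMVUEs}

By the Rao--Blackwell theorem we need only consider functions of $T$. An \emph{estimator} is a function $g(T)$ with $E_\theta|g|^2<\infty$ for all $\theta\in\Theta$. Estimators that agree almost surely are identified. A complex estimator is called a UMVUE if its real and imaginary parts are UMVUEs. Recall that $g$ is a UMVUE if and only if
\begin{equation}
\label{eq:cov}
E_\theta(gU)=0,\qquad \theta\in\Theta,
\end{equation}
for every \emph{zero-mean} estimator $U$, that is, one with $E_\theta U=0$ for all $\theta\in\Theta$.

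We write $z\cdot x=\sum z_jx_j$, without conjugation, and $\hat f(z)=\int e^{z\cdot x}f(x)\,dx$. An estimator $U$ is zero-mean exactly when the transform of $f=Uh$ vanishes on $\Theta$. For $\Gamma\subset\R^d$ put
\[
\Gamma^\perp=\{a\in\R^d:\ a\cdot\xi\in2\pi\Z\ \text{ for all }\xi\in\Gamma\}.
\]
A \emph{function of $T$ modulo $\Gamma^\perp$} is a Borel function invariant under translations by $\Gamma^\perp$. The letters $c,C$ denote positive constants that may change from line to line.

Except in Theorem \ref{th:convex}, we assume that $\Theta$ is the image of a connected real analytic manifold under a nonconstant real analytic map. Its \emph{hull} $Z$ is the set of common zeros in $\C^d$ of the entire functions that vanish on $\Theta$. If a product of entire functions vanishes on $\Theta$, so does one of the factors. Hence $Z$ is an irreducible analytic set. It is invariant under complex conjugation. Set
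\begin{align*}
S&=\{\zeta\in\C^d:\ Z+\zeta=Z\}, &
L&=\{v\in\C^d:\ \C v\subset S\},\\
\Gamma&=\{\xi\in\R^d:\ i\xi\in S\}, &
H&=\{a\in\C^d:\ a\cdot\zeta\in2\pi i\Z\ \text{ for all }\zeta\in S\}.
\end{align*}
These are closed groups. The subspace $L$ of cylinder directions is invariant under conjugation, so it is spanned by real vectors. Let $V$ be its orthogonal complement and $\Lambda=S\cap V$. Then $S=L\oplus\Lambda$ and $H\subset V$.

\begin{lem}
\label{lem:suff}
Suppose that $\int h(x)e^{\eta\cdot x}dx<\infty$ for all $\eta\in\R^d$. Let $g$ be an estimator that belongs, for each $\theta\in\Theta$, to the closed span of $\{e^{\zeta\cdot T}:\zeta\in S\}$ in $L^2(P_\theta)$. Then $g$ is a UMVUE. In particular, every estimator that is a function of $T$ modulo $\Gamma^\perp$ is a UMVUE.
\end{lem}

\begin{proof}
Let $U$ be zero-mean and $f=Uh$. By the Cauchy--Schwarz inequality $\hat f$ is entire. It vanishes on $\Theta$ and hence on $Z$. Thus
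\[
E_\theta(e^{\zeta\cdot T}U)=e^{-\psi(\theta)}\hat f(\theta+\zeta)=0,\qquad \theta\in\Theta,\ \zeta\in S,
\]
and \eqref{eq:cov} follows by passing to the limit. The functions $e^{i\xi\cdot x}$, $\xi\in\Gamma$, are the characters of $\R^d/\Gamma^\perp$, and their span is dense in $L^2$ of any probability measure on that group.
\end{proof}

\section{Analytical Method and the Existence of UMVUEs}

Fix $q>1$ and put $p=q/(q-1)$. Let $\Ep$ be the algebra of entire functions of order less than $p$, that is, those with $|F(z)|\le C\exp(|z|^\rho)$ for some $\rho<p$. We impose one condition on the carrier and one on the constraints.

\medskip\noindent
{\bf Condition A.} For some $A>0$,
\[
h(x)\ge c\,e^{-A|x|^q}\quad(x\in\R^d),\qquad \int h(x)e^{\eta\cdot x}dx<\infty\quad(\eta\in\R^d).
\]

\noindent
{\bf Condition B.} There are linear coordinates $\theta=(t,w_1,\ldots,w_k)$, with $t\in\R^m$, $k\ge1$ and $m+k=d$, having two properties.
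\begin{itemize}
\item The projection of $Z$ on the space $\C^m$ of the variable $t$ has an interior point.
\item For each $j$, some nonzero entire function of $(t,w_j)$ of order less than $p$ vanishes on $\Theta$.
\end{itemize}

Condition A is preserved by convolution. If it holds for one observation, it therefore holds for every sample size. For a normal population with known nonsingular covariance it holds with $p=q=2$.

The first part of Condition B says that $t$ is free. By Sard's theorem and complexification, it holds if the projection of $\Theta$ on $\R^m$ has an interior point. Condition B thus covers
\begin{itemize}
\item every hypersurface, in particular every plane curve, that satisfies a nontrivial entire equation of order less than $p$;
\item every graph $w=w(t)$ over a domain of $\R^m$ whose components are quotients of entire functions of order less than $p$;
\item every $\Theta$ whose hull is a proper algebraic variety (take coordinates forming a transcendence basis as $t$).
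\end{itemize}
The hull may have singularities.

The two lemmas below are proved in the Appendix. For $1\le j\le k$, let $Z_j\supset Z$ be the set of common zeros in $\C^d$ of the entire functions of $(t,w_j)$ that vanish on $\Theta$.

\begin{lem}
\label{lem:eq}
Under Condition B there are $\Phi_0,\ldots,\Phi_k\in\Ep$, vanishing on $Z$, with the following properties.
\begin{enumerate}
\item[(i)] For $j\ge1$, $Z_j$ is an irreducible hypersurface, $\Phi_j$ depends only on $(t,w_j)$, and the divisor of $\Phi_j$ is $Z_j$ with multiplicity one.
\item[(ii)] $\zeta\in S$ if and only if $\Phi_j(\theta+\zeta)=0$ for all $\theta\in\Theta$ and $0\le j\le k$. In that case $\Phi_j(\cdot+\zeta)/\Phi_j$ is entire and has no zeros for $j\ge1$.
\item[(iii)] There are finitely many indices $j_\nu\ge1$ and points $\theta_\nu\in Z_{j_\nu}$ such that the differentials $\ell_\nu=d\Phi_{j_\nu}(\theta_\nu)$ are nonzero and have no common nonzero null vector in $V$. The group $\Lambda$ is discrete.
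\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:syn}
Assume Condition B. Let $\mu$ be a linear functional on $\Ep$ such that
\begin{equation}
\label{eq:cont}
|\mu(F)|\le C_\sigma\sup_z|F(z)|e^{-|z|^\sigma}\qquad\text{for each }\sigma\in(0,p).
\end{equation}
Suppose that $\mu(F)=0$ whenever $F$ vanishes on $\Theta-\theta$ for some $\theta\in\Theta$. Then the entire function $y\mapsto\mu(e^{y\cdot z})$ is invariant under translations by $H$.
\end{lem}

\begin{thm}
\label{th:main}
Let the family \eqref{eq:model} satisfy Conditions A and B.
\begin{enumerate}
\item[(a)] A nonconstant UMVUE exists if and only if $S\ne\{0\}$.
\item[(b)] A bounded statistic is a UMVUE if and only if it is a function of $T$ modulo $\Gamma^\perp$.
\item[(c)] The class of all UMVUEs coincides with the class of estimators that are functions of $T$ modulo $\Gamma^\perp$ if and only if $S=L+i\Gamma$.
\end{enumerate}
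\end{thm}

\begin{proof}
Let $g$ be a UMVUE. We first associate with it a functional to which Lemma \ref{lem:syn} applies.

There is a nonzero entire function $\varphi$ of one variable with
\[
|\varphi(x+iy)|\le C\exp(-c|x|^p+C|y|^p)
\]
(Gelfand and Shilov \cite[Ch.~IV, \S8]{GS}). After a real shift and a normalization, $\varphi(0)=1$. For $p=2$ we take $\varphi(x)=e^{-x^2/2}$. For $\varepsilon>0$ put $K_\varepsilon(z)=\prod_j\varphi(-i\varepsilon z_j)$. Then, with $a_0,b_0>0$ independent of $\varepsilon$,
\[
|K_\varepsilon(\eta+i\xi)|\le C\exp\{\varepsilon^p(b_0|\eta|^p-a_0|\xi|^p)\}.
\]
For $F\in\Ep$ define
\[
f_F(x)=(2\pi)^{-d}\int(FK_\varepsilon)(\eta+i\xi)\,e^{-(\eta+i\xi)\cdot x}\,d\xi .
\]
By Cauchy's theorem the integral does not depend on $\eta$. If $|F(z)|\le\exp(|z|^\sigma)$ with $\sigma<p$, then
\begin{equation}
\label{eq:decay}
|f_F(x)|\le C_{\sigma,\varepsilon}\inf_\eta\exp(2b_0\varepsilon^p|\eta|^p-\eta\cdot x)
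=C_{\sigma,\varepsilon}\exp(-c_0|x/\varepsilon|^q),
\end{equation}
where $c_0$ depends only on $b_0$ and $p$. Fourier inversion gives $\hat f_F=FK_\varepsilon$.

Take $\varepsilon$ so small that $c_0\varepsilon^{-q}>A$. By Condition A, $\int|f_F|^2h^{-1}e^{\eta\cdot x}dx<\infty$ for every $\eta$. Condition A and the Cauchy--Schwarz inequality also give $\int|g|e^{-A|x|^q}dx<\infty$. Hence
\[
\mu(F)=\int g(x)f_F(x)\,dx
\]
is well defined, and it satisfies \eqref{eq:cont} by \eqref{eq:decay}.

Suppose that $F$ vanishes on $\Theta-\theta$, where $\theta\in\Theta$. Then $U=f_Fe^{-\theta\cdot x}/h$ is an estimator. The transform of $Uh$ is $(FK_\varepsilon)(z-\theta)$, which vanishes on $\Theta$, so $U$ is zero-mean. By \eqref{eq:cov},
\[
\mu(F)=e^{\psi(\theta)}E_\theta(gU)=0 .
\]
Lemma \ref{lem:syn} now shows that $G_\varepsilon(y)=\mu(e^{y\cdot z})$ satisfies
\begin{equation}
\label{eq:per}
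G_\varepsilon(y+a)=G_\varepsilon(y),\qquad y\in\C^d,\ a\in H.
\end{equation}

For real $y$ we have $G_\varepsilon(y)=\int g(x)\kappa_\varepsilon(x-y)\,dx$, where $\hat\kappa_\varepsilon=K_\varepsilon$. Here $\kappa_\varepsilon(x)=\varepsilon^{-d}\kappa_1(x/\varepsilon)$, $\int\kappa_1=1$ and $|\kappa_1(x)|\le Ce^{-c_0|x|^q}$. Therefore $G_\varepsilon\to g$ at every Lebesgue point of $g$ as $\varepsilon\to0$.

(a) If $S=\{0\}$, then $H=\C^d$. By \eqref{eq:per} each $G_\varepsilon$ is constant, and so is $g$. If $\zeta\in S$ is nonzero, the real part of $e^{\zeta\cdot T}$ is a nonconstant UMVUE by Lemma \ref{lem:suff}.

(b) Sufficiency is part of Lemma \ref{lem:suff}. Let $g$ be a bounded UMVUE, and let $I$ be the closed ideal of all $f\in L^1(\R^d)$ such that $\int g(x+y)f(x)\,dx=0$ for every $y$. If $F=\Phi_j(\theta+\cdot)$ with $\theta\in\Theta$, then $\mu(Fe^{y\cdot z})=0$ for all $y$, so $f_F\in I$. If $\xi\notin\Gamma$, Lemma \ref{lem:eq}(ii) lets us choose $j$, $\theta$ and a small $\varepsilon$ with $\hat f_F(i\xi)\ne0$. Thus the common zeros of the Fourier transforms of the members of $I$ lie in $\Gamma$.

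A closed subgroup is a set of spectral synthesis (Rudin \cite[\S7.5]{Rudin}). Hence $I$ contains every function whose Fourier transform vanishes on $\Gamma$. In particular it contains $f(\cdot-a)-f$ for all $f\in L^1$ and $a\in\Gamma^\perp$. So $g(\cdot+a)=g$ almost everywhere for each such $a$. The functions $G_\varepsilon$ are then invariant under $\Gamma^\perp$, and their limit is an invariant version of $g$.

(c) Let $S=L+i\Gamma$. Since $L\cap\R^d$ is a subspace contained in $\Gamma$, each $a\in\Gamma^\perp$ is orthogonal to $L$. Thus $\Gamma^\perp\subset H$, and by \eqref{eq:per} every UMVUE is a function of $T$ modulo $\Gamma^\perp$. Lemma \ref{lem:suff} gives the opposite inclusion.

Conversely, let $\zeta=\eta+i\xi\in S$, and suppose that $e^{\zeta\cdot x}$ is invariant under $\Gamma^\perp$. Since $\Gamma^{\perp\perp}=\Gamma$, we get $\xi\in\Gamma$ and $\R\eta\subset\Gamma$. Hence $Z+i\lambda\eta\subset Z$ for real $\lambda$, and by analytic continuation for complex $\lambda$. Thus $\eta\in L$.
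\end{proof}

If $Z$ is algebraic, then $S=L$, and part (c) gives the description of Kagan and Palamodov for carriers satisfying Condition A.

The number $p$ is the natural threshold for the order. Suppose that $h$ also satisfies $h(x)\le Ce^{-c|x|^q}$. By the Cauchy--Schwarz inequality, the transform of $Uh$ then has order at most $p$ for every estimator $U$. If no nonzero entire function of order at most $p$ vanishes on $\Theta$, the only zero-mean estimator is $0$, and every estimator is a UMVUE. For such carriers the existence problem is therefore settled for every connected analytic hypersurface, except those that satisfy an equation of order exactly $p$ and none of lower order. Example 3 shows that part (a) can fail in this exceptional case.

\section{Samples from a Normal Population}

Consider a sample of size $n$ from $N_d(\theta,I)$, $\theta\in\Theta$, and let $T$ be the sum of the observations. A known nonsingular covariance matrix is reduced to $I$ by a linear transformation. This is the setup of nonlinear regression with known error variance, and here all UMVUEs can be found.

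We shall use a standard lower bound. If $\Phi\not\equiv0$ is entire, $|\Phi(z)|\le C\exp(|z|^\rho)$, and $r>0$ is fixed, then for large $R$
\begin{equation}
\label{eq:low}
\max_{|x|\le r}|\Phi(z+x)|\ge\exp(-CR^\rho\log R),\qquad |z|\le R .
\end{equation}
Indeed, the logarithm of the maximum of $|\Phi|$ over a ball centered at $z$ is a convex function of the logarithm of the radius. It is at least $-C$ at radius $2R$ and at most $CR^\rho$ at radius $4R$, which gives \eqref{eq:low}.

\begin{thm}
\label{th:normal}
Let $T\sim N_d(n\theta,nI)$, $n\ge1$, and let $\Theta$ satisfy Condition B with $p=2$. An estimator is a UMVUE if and only if, for each $\theta\in\Theta$, it belongs to the closed span of $\{e^{\zeta\cdot T}:\zeta\in S\}$ in $L^2(P_\theta)$.
\end{thm}

\begin{proof}
Sufficiency is Lemma \ref{lem:suff}. For necessity, let $\zeta_1,\ldots,\zeta_r$ be a basis of the discrete group $\Lambda$. We first show that these vectors are linearly independent over $\C$.

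Fix $j\ge1$, write $\Phi=\Phi_j$, and let $\zeta\in\Lambda$. The function $\Phi(\cdot+\zeta)/\Phi$ has no zeros and has order less than $2$, so it equals $\exp(\alpha\cdot z+\beta)$. By iteration,
\[
\Phi(z+l\zeta)=\Phi(z)\exp\{l\,\alpha\cdot z+\tfrac12l(l-1)\,\alpha\cdot\zeta+l\beta\},\qquad l=1,2,\ldots
\]
If $\alpha\ne0$, choose $v$ with $\re\alpha\cdot(v+\zeta/2)>0$. By \eqref{eq:low} there is $z$ with $|z-lv|\le1$ and $|\Phi(z)|\ge\exp(-o(l^2))$. Then $|\Phi(z+l\zeta)|\ge\exp(cl^2)$ for large $l$, which contradicts the bound on the order. Thus $\alpha=0$.

It follows that $|\Phi(z+\zeta)|=e^{b(\zeta)}|\Phi(z)|$ with $b$ additive on $\Lambda$. Extend $b$ linearly to the real span $\Lambda_\R$ of $\Lambda$. Since $\Lambda_\R/\Lambda$ is compact, $|\Phi(z+v)|\le C_ze^{b(v)}$ for $v\in\Lambda_\R$. Suppose that $\Lambda_\R$ contains $\C v$, and write $b(\lambda v)=\re(\beta'\lambda)$. Liouville's theorem gives $\Phi(z+\lambda v)=e^{\beta'\lambda}\Phi(z)$, so $d\Phi$ annihilates $v$ at all points of $Z_j$. This holds for every $j\ge1$, and Lemma \ref{lem:eq}(iii) gives $v=0$. The independence is proved.

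Now let $g$ be a UMVUE, and let $\gamma_s$ be the density of $N_d(0,sI)$. In the proof of Theorem \ref{th:main} we have $G_\varepsilon=g*\gamma_{\varepsilon^2}$. By \eqref{eq:per}, the entire function
\[
G=g*\gamma_n=G_\varepsilon*\gamma_{n-\varepsilon^2}
\]
is invariant under $H$. Fix $\theta\in\Theta$. A shift only multiplies each exponential by a constant, so we may replace $g$ by $g(\cdot+n\theta)$ and work in $L^2(\gamma_n)$. By Bargmann's theorem \cite{Bargmann}, $g\mapsto g*\gamma_n$ is a unitary map of $L^2(\gamma_n)$ onto the space $\mathcal F$ of entire functions with
\[
\|G\|^2=(\pi n)^{-d}\int_{\C^d}|G(y)|^2e^{-|y|^2/n}dy<\infty .
\]
It takes $e^{\zeta\cdot x}$ to a nonzero multiple of $e^{\zeta\cdot y}$. So we must show that $G$ lies in the closed span $\mathcal M\subset\mathcal F$ of the functions $e^{\zeta\cdot y}$, $\zeta\in S$.

By the independence of the $\zeta_l$, there are $a_1,\ldots,a_r\in V$ with $a_j\cdot\zeta_l=2\pi i\delta_{jl}$. The group $H$ contains these vectors and all $a\in V$ with $a\cdot\zeta_l=0$ for every $l$. Hence $G$ is a holomorphic function of the $L$-component $y_L$ of $y$ and of $e^{\zeta_1\cdot y},\ldots,e^{\zeta_r\cdot y}$. Its Laurent expansion is
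\begin{equation}
\label{eq:laurent}
G(y)=\sum_{\zeta\in\Lambda}c_\zeta(y_L)\,e^{\zeta\cdot y}.
\end{equation}
For $s\in[0,1]^r$ put $a(s)=\sum s_ja_j$. The function
\[
e^{|a(s)|^2/n}\|G(\cdot+a(s))\|^2=(\pi n)^{-d}\int|G(y)|^2e^{(2\re \bar y\cdot a(s)-|y|^2)/n}dy
\]
is convex in $s$. By periodicity it is finite at the vertices of the cube. Thus the translates $G(\cdot+a(s))$ are bounded in $\mathcal F$.

Each term of \eqref{eq:laurent} is an average of these translates against a character, so it belongs to $\mathcal F$. Hence $c_\zeta$ belongs to the analogous space on $L$. In that space the functions $e^{\eta\cdot y_L}$, $\eta\in L$, are the reproducing kernels and span a dense subspace. So each term of \eqref{eq:laurent} lies in $\mathcal M$. The Fej\'er means of \eqref{eq:laurent} are averages of the translates with respect to probability measures. They are bounded in $\mathcal F$ and converge to $G$ pointwise, hence weakly. Therefore $G\in\mathcal M$.
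\end{proof}

\section{Families Related to the Nile Problem}
\label{se:nile}

In the Nile problem $h$ vanishes outside a quadrant, and Condition A fails. For such carriers we have a necessary condition when the constraints are transforms of compactly supported distributions. This class of constraints contains all polynomials in the coordinates of $\theta$ and in finitely many exponentials $e^{a\cdot\theta}$, $a\in\R^d$. The proof uses a local form of the multiplication argument of Rao \cite{Rao} and Bahadur \cite{Bahadur}.

\begin{thm}
\label{th:convex}
Let $h$ be locally bounded away from zero on an open convex set $D$, and let $\Theta$ be arbitrary. Let $\nu_j$ be distributions supported in the ball $|x|\le b$, whose transforms $\hat\nu_j$ vanish on $\Theta$. Put
\[
\Gamma_0=\{\xi\in\R^d:\ \hat\nu_j(\theta+i\xi)=0\ \text{ for all $j$ and all }\theta\in\Theta\}.
\]
On the set $\{x:\operatorname{dist}(x,\R^d\setminus D)>(4d+2)b\}$, every UMVUE coincides almost everywhere with a function of $T$ modulo $\Gamma_0^\perp$.
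\end{thm}

\begin{proof}
Fix $\beta>b$ and let $B$ be the ball $|x|<\beta$. Let $\mathcal N$ consist of the continuous functions $f$ with compact support in $B$ and $\hat f=0$ on $\Theta$. Let $\mathcal A$ consist of the continuous functions $\phi$ on $B$ with $\phi\mathcal N\subset\mathcal N$. It is an algebra with unit, closed under conjugation and locally uniform limits. Write $x\sim x'$ if $\phi(x)=\phi(x')$ for all $\phi\in\mathcal A$. By the Stone--Weierstrass theorem, $\mathcal A$ contains every continuous function that is constant on the equivalence classes.

Let $J$ be the group generated by the differences $x-x'$ with $x\sim x'$. If $\xi\in J^\perp$, then $e^{i\xi\cdot x}\in\mathcal A$. For any smooth $\omega$ with small support, $\nu_j*\omega\in\mathcal N$, and so $(\hat\nu_j\hat\omega)(\theta+i\xi)=0$ on $\Theta$. Thus $J^\perp\subset\Gamma_0$. By duality, the closure of $J$ contains $\Gamma_0^\perp$.

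Let $g$ be a UMVUE. It is locally integrable on $D$; let $g_\varepsilon$ be its mollification at radius $\varepsilon$. A translate of $f\in\mathcal N$ that is supported in $D$ becomes a zero-mean estimator after division by $h$. By \eqref{eq:cov}, $g_\varepsilon(y+\cdot)\in\mathcal A$ whenever $y$ is farther than $\beta+\varepsilon$ from the complement of $D$. Therefore
\begin{equation}
\label{eq:step}
g_\varepsilon(u+x-x')=g_\varepsilon(u)\quad\text{if } x\sim x'\text{ and }\operatorname{dist}(u,\R^d\setminus D)>2\beta+\varepsilon .
\end{equation}

Let $u,u'$ be farther than $(4d+2)\beta+\varepsilon$ from the complement of $D$, and let $u'-u=a_1+\dots+a_N$, where the $a_i$ are generating differences. The vectors $a_i-(u'-u)/N$ have norm less than $4\beta$ and sum to zero. By the Steinitz lemma with constant $d$ (Grinberg and Sevast'yanov \cite{GrS}), they can be ordered so that all partial sums have norm at most $4d\beta$. The corresponding chain from $u$ to $u'$ stays within $4d\beta$ of the segment $[u,u']$. As $D$ is convex, \eqref{eq:step} applies at every step, and $g_\varepsilon(u)=g_\varepsilon(u')$. By continuity the same holds when $u'-u\in\Gamma_0^\perp$. Now let $\varepsilon\to0$ and $\beta\to b$.
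\end{proof}

Periodic UMVUEs can prevent the existence of ancillary statistics. Let $X_i,Y_i$, $i=1,\ldots,n$, be independent exponential variables, with Fisher's hyperbola of rates replaced by the curve
\begin{equation}
\label{eq:curve}
\big(-\log t,\ -\log(t+2t^2)\big),\qquad 0<t<1/2 .
\end{equation}
This curve does not lie on a line, so $T=(\sum X_i,\sum Y_i)$ is minimal sufficient.

\begin{thm}
\label{th:nile}
In the model \eqref{eq:curve}, the following hold for every $n\ge1$.
\begin{enumerate}
\item[(a)] $T$ is not boundedly complete.
\item[(b)] Every ancillary event in $\sigma(T)$ has probability $0$ or $1$.
\item[(c)] Every estimator that is a function of $T$ modulo $\Z^2$ is a UMVUE. Every UMVUE is such a function on the set $\{T_1>20,\ T_2>20\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Here $h(x,y)=(xy)^{n-1}$ on the positive quadrant, and the canonical parameter is $\theta(t)=(\log t,\log(t+2t^2))$. It satisfies $\Phi(\theta)=0$ for $\Phi(z)=e^{z_2}-e^{z_1}-2e^{2z_1}$.

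(a) Take a smooth $\omega\not\equiv0$ with compact support in the open quadrant, and put
\[
f(x,y)=\omega(x,y-1)-\omega(x-1,y)-2\omega(x-2,y).
\]
Then $\hat f=\Phi\hat\omega$, so $f/h$ is a bounded nonzero zero-mean statistic.

(c) Let $U$ be any zero-mean estimator and $f=Uh$. The Cauchy--Schwarz inequality, applied with $t$ near $1/2$, shows that $\hat f$ is holomorphic for $\re z_1<-\frac12\log2$, $\re z_2<0$. On the complex disc $|t+1/4|<1/3$ we have $|t|<7/12<2^{-1/2}$ and $|t+2t^2|<1$. Hence $\hat f(\theta(t))$ continues analytically along every path in this disc that avoids $0$ and $-1/2$, and it remains zero.

A loop around $0$ adds $(2\pi i,2\pi i)$ to $\theta(t)$, and a loop around $-1/2$ adds $(0,2\pi i)$. So $\hat f(\theta(t)+2\pi ij)=0$ for all $j\in\Z^2$ and small $t>0$, and then by analyticity for all $t\in(0,1/2)$. By uniqueness of Fourier coefficients, for each such $t$,
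\begin{equation}
\label{eq:series}
\sum_{j,l\ge0}f(x+j,y+l)\,t^j(t+2t^2)^l=0\quad\text{for almost all }(x,y)\in(0,1)^2 .
\end{equation}
This says that $U$ has conditional mean zero given the fractional parts of $T$, which proves the first claim. The second is Theorem \ref{th:convex} with $b=2$ and $\Gamma_0=2\pi\Z^2$.

(b) For almost every $(x,y)$, the series \eqref{eq:series} converges absolutely and vanishes for all rational $t\in(0,1/2)$. Letting $t\to0$ gives $f(x,y)=0$. Thus every zero-mean estimator vanishes almost everywhere on the unit square. If $B$ is an ancillary event, this applies to $1_B-P(B)$, and so $P(B)\in\{0,1\}$.
\end{proof}

The last argument also shows that the indicator of the unit square is a UMVUE. A boundary layer is therefore unavoidable in Theorem \ref{th:convex}.

It is known that the converse of Basu's theorem fails for general families (Lehmann \cite{Lehmann}). Theorem \ref{th:nile} shows that the ancillary functions sought in \cite{KM} can be absent even in an analytic curved subfamily of the family used by Fisher, and for all sample sizes at once.

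\section{Some Applications}
\label{se:ex}

In all three examples $T$ is the sum of $n$ observations from $N_d(\theta(t),I)$, $t\in\R$. Each hull is the graph of an entire map $w(z)$, and $(a,b)$ is a period exactly when $w(z+a)\equiv w(z)+b$.

\medskip\noindent
{\bf Example 1}.\\
For $\theta(t)=(t,te^t)$ we have $S=\{0\}$, so all UMVUEs are constant.

For $\theta(t)=(t,e^t)$ we have $S=2\pi i\Z\times\{0\}$ and $\Gamma^\perp=\Z\times\R$. By Theorem \ref{th:main}(c), the UMVUEs are the square integrable functions of the fractional part of $T_1$. Thus $e^{2\pi^2n}\cos(2\pi T_1)$ is the UMVUE of $\cos(2\pi nt)$, while $t$ has no UMVUE.

For $\theta(t)=(t,\sin t)$ we have $S=2\pi\Z\times\{0\}$ and $\Gamma=\{0\}$. The description given in the Introduction follows from Theorems \ref{th:normal} and \ref{th:main}(b).

\medskip\noindent
{\bf Example 2}.\\
Let $\theta(t)=(t,\cos t,\sin t)$. Then $T$ is minimal sufficient. Put
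\[
W=(T_2+iT_3)\,e^{-iT_1/n}.
\]
Writing $T=n\theta(t)+\epsilon$ gives $W=\{n+e^{-it}(\epsilon_2+i\epsilon_3)\}e^{-i\epsilon_1/n}$. By rotation invariance, $W$ is ancillary.

Since $(2\pi,0,0)$ is a period, $g=\exp(2\pi T_1)$ is a UMVUE. It has all moments, $\sigma(g)\ne\sigma(T)$, and $\sigma(g,W)=\sigma(T)$. So $g$ satisfies Conditions 1, 3a and 3b of \cite{KM}, and Theorem 1 of that paper does not hold without its Condition 2 on the density of polynomials. Moreover, $g$ and $W$ are dependent, because
\[
E(We^{iT_1/n})=ne^{it},\qquad E(W)\,E(e^{iT_1/n})=ne^{it}e^{-1/n}.
\]
By Theorem \ref{th:main}(b), no nonconstant bounded function of $g$ is a UMVUE.

\medskip\noindent
{\bf Example 3}.\\
Let $\theta(t)=(t,e^{-\lambda t^2})$ with $\lambda>\pi n/2$. The constraint has order exactly $2$, and $S=\{0\}$. If $U$ is zero-mean, the entire function
\[
F(z)=\int U(x)\gamma_n(x-nz)\,dx
\]
vanishes on $Z$. By the Cauchy--Schwarz inequality, $|F(z)|\le C\exp(n|z-\theta(0)|^2/2)$.

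Fix $w\ne0$. The equation $e^{-\lambda z_1^2}=w$ has asymptotically $2\lambda R^2/\pi$ roots in $|z_1|\le R$, and all of them are zeros of $F(\cdot,w)$. If $F(\cdot,w)\not\equiv0$, Jensen's formula gives $\lambda/\pi\le n/2$, a contradiction. Hence $U=0$, and every estimator is a UMVUE although there is no nonzero period. Thus ``less than $p$'' in Condition B cannot be replaced by ``at most $p$''.

\appendix
\section{Proofs}

We use the following known results. In the first two, $\phi$ is any plurisubharmonic function on $\C^e$, where $1\le e\le d$.

\begin{itemize}
\item[(H)] H\"ormander \cite[Theorem 4.4.2]{Hor}. If $\alpha$ is a $\db$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\phi}<\infty$, then $\db v=\alpha$ has a solution with
\[
\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\phi}.
\]
\item[(S)] Skoda \cite{Skoda}, in a special case. Let $u_1,\ldots,u_N,F$ be entire and $|u|=\max_i|u_i|$. If $\int|F|^2|u|^{-4d-2}e^{-\phi}<\infty$, then $F=\sum u_iQ_i$ with entire $Q_i$ such that $\int|Q_i|^2|u|^{-4d}e^{-\phi}<\infty$.
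\item[(L)] Lelong and Stoll; see \cite[Ch.~3]{LG}. A positive divisor dominated by the divisor of a nonzero entire function of order $\rho$ is itself the divisor of an entire function of order at most $\rho$.
\item[(B)] The two-constants theorem combined with Beurling's estimate; see \cite[Ch.~4]{Ransford}. Let $f$ be holomorphic in the disc $|\lambda|<2$, with $|f|\le M$ and $M\ge1$. If $|f|\le\varepsilon\le1$ on a curve of diameter at least $\delta$ in $|\lambda|\le1$, then $|f(0)|\le M\varepsilon^\gamma$, where $\gamma>0$ depends only on $\delta$.
\end{itemize}
By the mean value inequality, an entire function with $\int|F|^2\exp(-C|z|^\sigma)<\infty$ has order at most $\sigma$.

\subsection*{Proof of Lemma \ref{lem:eq}}

\emph{The hypersurfaces.} The hull of the projection of $\Theta$ on the coordinates $(t,w_j)$ is an irreducible proper analytic subset of $\C^{m+1}$. Its projection on $\C^m$ has an interior point, so its dimension is $m$. Thus $Z_j$ is an irreducible hypersurface, and (L) provides $\Phi_j$ as in (i).

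Suppose a fixed vector $v$ is tangent to $Z_j$ at all regular points. The complex line in direction $v$ through a regular point then lies in $Z_j$ locally, and hence entirely. So $Z_j+\C v=Z_j$.

Put $\delta_j=\partial\Phi_j/\partial w_j$. If $\delta_j$ vanished on $\Theta$, it would vanish on $Z_j$, and $Z_j$ would be invariant in the direction of $w_j$. Then $\Phi_j(t,w_j)$ would vanish for all $w_j$ and an open set of $t$, which is impossible. Hence $\Delta=\delta_1\cdots\delta_k$ does not vanish identically on $\Theta$. Put
\[
\Phi=(\Phi_1,\ldots,\Phi_k),\qquad \mathcal Y=\{\Phi=0,\ \Delta\ne0\},\qquad Z^\circ=Z\cap\mathcal Y .
\]
Near $\mathcal Y$ the functions $(t,\Phi)$ are local coordinates, so $\mathcal Y$ is a manifold of dimension $m$. The set $Z^\circ$ is open and dense in $Z$, and $\dim Z\ge m$. Therefore $Z^\circ$ is open and closed in $\mathcal Y$.

\medskip
\emph{The function $\Phi_0$.} We construct $\Phi_0\in\Ep$ that vanishes on $Z^\circ$ and nowhere on $\mathcal Y\setminus Z^\circ$. Choose $\rho\in(1,p)$ and $M(z)=\exp\{C(1+|z|^2)^{\rho/2}\}$ so that $M(z)$ bounds the $\Phi_j$ and their first and second derivatives on the unit ball about $z$. Consider the open set
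\[
O=\{z:\ 8M|\Phi_j|<|\delta_j|^2,\ j=1,\ldots,k\}\supset\mathcal Y .
\]
For $z=(t,w)\in O$ and $|s|=|\delta_j|/(4M)$, Taylor's formula gives
\[
|\Phi_j(t,w_j+s)-\delta_js|<\frac{|\delta_j|^2}{8M}+\frac{|\delta_j|^2}{32M}<|\delta_js| .
\]
By Rouch\'e's theorem, $\Phi_j(t,w_j+s)$ has exactly one zero inside this circle. The zero is simple and depends continuously on $z$. Moving each $w_j$ to its zero defines a continuous retraction of $O$ onto $\mathcal Y$. The preimage $O_1$ of $\mathcal Y\setminus Z^\circ$ is open and closed in $O$.

Let $\beta$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define
\[
\chi=\prod_{j=1}^k\beta\big(64M^2|\Phi_j|^2|\delta_j|^{-4}\big)\ \text{ on }O_1,\qquad \chi=0\ \text{ elsewhere}.
\]
This function is smooth on $\{\Delta\ne0\}$. It equals $0$ near $Z^\circ$ and $1$ near $\mathcal Y\setminus Z^\circ$. Since $|\delta_j|\ge|\Delta|M^{1-k}$, wherever $d\chi\ne0$ we have
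\[
|d\chi|\le CM^{2k}|\Delta|^{-2},\qquad |\Phi|\ge c\,M^{-2k}|\Delta|^2 .
\]
Thus $\Delta^{2k+2}\chi$ is continuously differentiable on $\C^d$, and $\alpha=\db(\Delta^{2k+2}\chi)$ satisfies $|\alpha|^2|\Phi|^{-2k}\le CM^{4k^2+4k}$. Apply (H) with
\[
\phi=2k\log|\Phi|+(4k^2+4k+1)\log M .
\]
If $v$ is the solution, then $\Phi_0=\Delta^{2k+2}\chi-v$ is entire of order at most $\rho$. Near $\mathcal Y$ the function $v$ is holomorphic. Since $\mathcal Y$ has codimension $k$, local integrability of $|v|^2|\Phi|^{-2k}$ forces $v=0$ on $\mathcal Y$. So $\Phi_0$ has the required properties, and it vanishes on $Z$ by density.

\medskip
\emph{Proof of (ii).} If $\zeta\in S$, the stated equations hold. Conversely, assume that they hold. For $j\ge1$, the function $\Phi_j(\cdot+\zeta)$ depends only on $(t,w_j)$ and vanishes on $\Theta$, hence on $Z_j$. By irreducibility $Z_j+\zeta=Z_j$. So $\Phi_j(\cdot+\zeta)/\Phi_j$ is entire without zeros, and $\mathcal Y+\zeta=\mathcal Y$. Since $\Phi_0(\cdot+\zeta)$ vanishes on $Z$, we get $Z^\circ+\zeta\subset Z^\circ$. Thus $Z+\zeta\subset Z$, and equality follows from irreducibility.

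\medskip
\emph{Proof of (iii).} Suppose that $d\Phi_j(\theta)v=0$ for all $j\ge1$ and all regular points $\theta$ of $Z_j$. Then $Z_j+\C v=Z_j$ for every $j$. For $z\in Z^\circ$ and small $\lambda$, the point $z+\lambda v$ lies in $\mathcal Y$, hence in $Z^\circ$. So $z+\C v\subset Z$, and by density $v\in L$. Finitely many of these differentials therefore have no common nonzero null vector in $V$. The corresponding functions $\Phi_{j_\nu}(\theta_\nu+\cdot)$ vanish on $\Lambda$ and have an isolated common zero at the origin of $V$. Hence $\Lambda$ is discrete. \qed

\subsection*{Proof of Lemma \ref{lem:syn}}

\emph{Step 1: reduction to $V$.} Let $\Pi$ be the orthogonal projection onto $V$. Fix $y\in\C^d$, and for entire functions $F$ on $V$ of order less than $p$ put
\[
\mu_y(F)=\mu\big(F(\Pi z)\,e^{y\cdot z}\big).
\]
If $a\in H$, then $e^{a\cdot z}-1$ depends only on $\Pi z$ and vanishes on $\Lambda$. It is therefore enough to prove that $\mu_y(F)=0$ whenever $F$ vanishes on $\Lambda$. Fix such an $F$. Choose $1<\rho<\tau<\sigma<p$ so that $F$ and all the $\Phi_j$ are $O(\exp|z|^\rho)$. Below, $B_R$ is the open ball of radius $R$ in $V$.

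Call $u(z)=\Phi_j(\theta+z)$, $z\in V$, a \emph{generator} if $j\ge1$ and $\theta\in Z_j$, or if $j=0$ and $\theta\in\Theta$. We claim that
\begin{equation}
\label{eq:ann}
\mu_y(uQ)=0\quad\text{for every generator $u$ and every $Q$ of order less than $p$.}
\end{equation}
For $\theta\in\Theta$, the function $\Phi_j(\theta+\Pi z)$ vanishes on $\Theta-\theta$ because $Z+L=Z$, so \eqref{eq:ann} follows from the hypothesis. For $j\ge1$, the left side is an entire function of the coordinates $(t,w_j)$ of $\theta$, by \eqref{eq:cont} and Cauchy's estimates. It vanishes on $\Theta$ and hence on $Z_j$.

By Lemma \ref{lem:eq}, the common zero set of the generators is $\Lambda$, and at each point of $\Lambda$ their differentials span the dual of $V$. So they generate the ideal sheaf of $\Lambda$. By compactness and Cartan's Theorem B, for each $R$ there is a finite sum
\begin{equation}
\label{eq:cartan}
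F=\sum_iu_i'f_i\quad\text{on }B_{3R},
\end{equation}
with generators $u_i'$ and holomorphic $f_i$. No bounds on the $f_i$ will be needed.

\medskip
\emph{Step 2: the set where the generators are small.} By Lemma \ref{lem:eq}(iii), $\max_\nu|\ell_\nu(v)|\ge2c_1|v|$ on $V$ for some $c_1>0$. Choose $b_\nu\in\C^d$ with $\ell_\nu(b_\nu)=1$. The implicit function theorem gives $r\in(0,1)$ and functions $\varphi_\nu$, holomorphic near the ball $\{x\in\C^d:|x|\le2r\}$, such that on this ball
\[
\theta_\nu(x):=\theta_\nu+x+\varphi_\nu(x)b_\nu\in Z_{j_\nu},\qquad |\varphi_\nu|\le1,\qquad \|d\varphi_\nu+\ell_\nu\|\le c_1 .
\]
Put
\[
\omega(z)=\max_\nu\max_{|x|\le2r}|\Phi_{j_\nu}(\theta_\nu(x)+z)|,\qquad \varepsilon=\exp(-R^\tau).
\]
We claim that for large $R$ every connected component of the open set $\Omega=\{z\in B_{3R}:\omega(z)<\varepsilon\}$ has diameter at most $r$.

If not, $\Omega$ contains a path $z_0+v(s)$, $0\le s\le1$, with $v(0)=0$ and $|v(s)|\le|v(1)|=r$. Choose $\nu$ with $|\ell_\nu(v(1))|\ge2c_1r$, and fix $x\in\C^d$ with $|x|\le r$. The curve $\lambda(s)=\varphi_\nu(x-v(s))$ lies in the closed unit disc, and $|\lambda(1)-\lambda(0)|\ge c_1r$. Moreover,
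\[
\theta_\nu+z_0+x+\lambda(s)b_\nu=\theta_\nu(x-v(s))+z_0+v(s).
\]
Hence the function $\lambda\mapsto\Phi_{j_\nu}(\theta_\nu+z_0+x+\lambda b_\nu)$ has modulus less than $\varepsilon$ on this curve. For $|\lambda|<2$ its modulus is at most $\exp(CR^\rho)$. By (B),
\[
|\Phi_{j_\nu}(\theta_\nu+z_0+x)|\le\exp(CR^\rho-\gamma R^\tau)\qquad\text{for all }|x|\le r,
\]
with $\gamma$ independent of $R$. For large $R$ this contradicts \eqref{eq:low}, and the claim follows.

\medskip
\emph{Step 3: a cutoff.} Let $\Omega'$ be the union of $B_{R+1}$ and the components of $\Omega$ that meet it. Then $\Omega'\subset B_{R+2}$, and $\omega\ge\varepsilon$ on the boundary of $\Omega'$. On $B_{3R}$ the function $\omega$ has Lipschitz constant at most $M_R=\exp(CR^\rho)$. Mollify the indicator of $\Omega'$ at radius $\varepsilon/(2M_R)$. For large $R$ this gives a smooth function $\chi$ with values in $[0,1]$ such that
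\[
\chi=1\text{ on }B_R,\quad \operatorname{supp}\chi\subset B_{2R},\quad |d\chi|\le e^{2R^\tau},\quad \omega\ge\varepsilon/2\text{ on }\operatorname{supp}d\chi .
\]
By compactness, finitely many generators $u_1,\ldots,u_N$ among those defining $\omega$ satisfy $|u|=\max_i|u_i|\ge\varepsilon/4$ on the support of $d\chi$. Also $|u(z)|\le\exp\{C(1+|z|^\rho)\}$ on $V$, with $C$ independent of $R$.

\medskip
\emph{Step 4: approximation.} For $f$ holomorphic on $B_{3R}$, apply (H) with $\phi=(4d+2)\log|u|+|z|^\sigma$. We obtain $v_f$ with $\db v_f=f\db\chi$ and
\begin{equation}
\label{eq:dbar}
\int_V\frac{|v_f|^2e^{-|z|^\sigma}}{|u|^{4d+2}(1+|z|^2)^2}
\le\int_V\frac{|f\db\chi|^2e^{-|z|^\sigma}}{|u|^{4d+2}}<\infty .
\end{equation}
The function $\tilde f=\chi f-v_f$ is entire of order at most $\sigma$. By \eqref{eq:cartan}, the entire function
\[
P=\tilde F-\sum_iu_i'\tilde f_i=\sum_iu_i'v_{f_i}-v_F
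\]
satisfies $\int|P|^2|u|^{-4d-2}\exp(-2|z|^\sigma)<\infty$. By (S), $P=\sum u_iQ_i$ with $Q_i$ of order at most $\sigma$. Now \eqref{eq:ann} gives $\mu_y(\tilde F)=0$.

It remains to let $R\to\infty$. For $f=F$, the right side of \eqref{eq:dbar} is at most $\exp(CR^\tau-R^\sigma)$, which tends to zero. Fix $\sigma'\in(\sigma,p)$. Since $F-\tilde F=(1-\chi)F+v_F$, the uniform upper bound on $|u|$ gives
\[
\int_V|F-\tilde F|^2\exp(-|z|^{\sigma'})\longrightarrow0 .
\]
By the mean value inequality, $\sup_V|F-\tilde F|\exp(-|z|^{\sigma'})\to0$. Applying \eqref{eq:cont} with an exponent between $\sigma'$ and $p$, we conclude that $\mu_y(F)=\lim\mu_y(\tilde F)=0$. \qed

\end{document}
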